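# An analytical study of the step-anchored radius under truncated conjugate gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The step-anchored rule resets the trust-region radius to $\gamma$ times the length of a very successful step. Its known guarantees match those of the textbook rule, yet it is the least reliable mechanism in a recent numerical comparison. We ask what it costs on a strictly convex quadratic, where the model is exact and no step is rejected.

With truncated conjugate gradients it can be as slow as steepest descent. For a constant forcing term $\chi$ and condition number $\kappa$, eventual inactivity of the constraint has an asymptotically sharp threshold at $\chi\kappa=\gamma$. For large $\chi^2\kappa$, each digit of accuracy takes of the order of $\chi^2\kappa$ iterations in the worst case, up to a factor $\ln(1/\chi)$. The lower bound holds on an open cone in three variables. With the forcing term $\min\{\chi,\|g_k\|^\theta\}$, the worst-case complexity is $\epsilon^{-2/(1+\theta)}$ up to a logarithm, against $O(\ln(1/\epsilon))$ for the textbook rule. A polynomial loss also occurs almost surely on a diagonal problem with a Gaussian right-hand side. Changing either the rule or the solver removes it.

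## 1 Introduction

On a convex quadratic with the exact Hessian, a trust region has nothing to guard against. The textbook rule, R-delta, enlarges it at every iteration until it contains the minimiser. The step-anchored rule, R-step, and the self-adaptive rule of Hei [8] rebuild the radius from the last step. They too enlarge the region whenever it binds, so one expects the same outcome.

The existing theory supports that expectation. Rieussec and Bastin prove the same $O(\epsilon^{-2})$ bound for both rules [14]. Under vanishing forcing terms they also obtain eventual inactivity and a superlinear rate, without the side conditions that the criticality-anchored rules need [15].

Their numerical study [16] nevertheless separates the two. With the exact Hessian and the solver of Steihaug and Toint [17, 18], R-step solves 138 of 196 CUTEst problems and R-delta solves 165. The iteration budget ends 32 runs of the first and two of the second. The authors attribute the loss to contraction after interior steps, and they associate no threshold with it. That leaves open why a radius which doubles whenever it binds should fail to recover.

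We show that it can fail to recover even when the model is perfect. An interior step lowers the gradient norm and discards the radius. A later boundary step stops conjugate gradients where their residual is large, and that residual is the next gradient. The relative residual test is then easy to meet, and the radius is discarded again.

Several ingredients have precedents. Akaike [1] and Forsythe [7] found the two-cycles of conjugate gradients restarted at a fixed length, a subject recently advanced in [4]. Lemma 3.1 below is Forsythe's. Here no restart length is prescribed, and the stopping tests create the cycle. The erratic behaviour of conjugate gradients on singular and nearly singular systems is studied in [12, 13]. Residual monotonicity is the reason that [5, 6] advocate minimum-residual solvers. Hsia, Zhu and Lin [11] document slow convergence caused by radius updates in linear classification. The classical $\epsilon^{-2}$ examples for Newton's method [3] are nonconvex. We know of no earlier polynomial lower bound for R-step with an exact model on convex quadratics.

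Section 2 states five claims and Section 3 constructs the cycle. Section 4 locates the threshold, and Section 5 bounds the cost from both sides. Section 6 treats random data and Section 7 the remedies. Section 8 records what remains open.

## 2 From one observation to five claims

### 2.1 The iteration

The model uses the exact gradient $g_k$ and the exact Hessian, and arithmetic is exact. An iteration is *very successful* when its ratio $\rho_k$ of achieved to predicted reduction is at least a fixed $\eta_2<1$. Such a step is accepted, and no other branch will be needed. With $\gamma>1$, the rules as implemented in [16] then act as follows.

- R-step sets $\Delta_{k+1}=\gamma\|s_k\|$.
- R-delta sets $\Delta_{k+1}=\gamma\Delta_k$.
- The retrospective rule R-RTR [2] sets $\Delta_{k+1}=\max\{\Delta_k,\gamma\|s_k\|\}$ on a quadratic.
- Uncapped R-grad keeps $\Delta_k=\mu_k\|g_k\|$. It multiplies $\mu_k$ by $\gamma$ if $\|s_k\|>\Delta_k/2$ and holds it otherwise.

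Unless stated otherwise, the rule is R-step and $f(x)=\frac12x^\top Hx$. The matrix $H$ has extreme eigenvalues $0<\ell\le L$, and $\kappa=L/\ell$. Then $\rho_k=1$, so Hei's rule $\Delta_{k+1}=R(\rho_k)\|s_k\|$ is R-step with $\gamma=R(1)$.

### 2.2 The subproblem solver

Given a gradient $g$, let $s^j$ minimise the model over $\mathcal K_j=\operatorname{span}\{g,\dots,H^{j-1}g\}$, and let $r^j=g+Hs^j$. The *path* is the polygon with vertices $s^0=0,s^1,\dots$, which ends at the Newton step.

The solver follows the path. It stops on reaching $\|s\|=\Delta_k$, and the iteration is then *active*. It stops earlier at a vertex with

$$
\|r^j\|<\nu_k\|g_k\|,\qquad \nu_k=\min\{\chi,\|g_k\|^\theta\},
$$

and the iteration is then *inactive*. Here $0<\chi<1$ and $0\le\theta\le1$. The case $\theta=0$ is a constant forcing term.

We use four standard facts, the first three from [9, 17] and the last from Yuan [19].

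- **F1.** The nonzero residuals are orthogonal, and $r^0,\dots,r^{j-1}$ span $\mathcal K_j$. In that basis, normalised, the compression $T_j$ of $H$ is tridiagonal with nonzero off-diagonal entries. Moreover $r^j=p_j(H)g$, where $p_j(\lambda)=\det(T_j-\lambda I)/\det T_j$.
- **F2.** Along the path $\|s\|$ strictly increases, the model strictly decreases, and the distance to the Newton step never exceeds its initial value.
- **F3.** The vertex $s^1$ has length at least $\|g\|/L$ and lowers the model by at least $\|g\|^2/(2L)$.
- **F4.** An active step achieves at least half of the largest model decrease available in the trust region.

### 2.3 The claims

| | Claim | Section |
|---|---|---|
| 1 | *With a constant forcing term, R-step has an activity threshold, asymptotically at $\chi\kappa=\gamma$.* | 4 |
| 2 | *At fixed $\chi$, its worst-case cost has the order of steepest descent.* | 5.2 |
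| 3 | *A vanishing forcing term leaves the cost polynomial in $1/\epsilon$.* | 5.3 |
| 4 | *A polynomial loss needs no specially chosen starting point.* | 6 |
| 5 | *The loss belongs to the pairing of the rule with the solver.* | 7 |

## 3 The cycle

Let $n\ge2$. Call $x\in\mathbb R^n$ *regular* if the Krylov spaces of $Hx$ fill $\mathbb R^n$. Its path then has $n$ edges. Write $r^j(x)$ for its residuals, $\sigma(x)=s^{n-1}$ for its last vertex but one, and $y=x+\sigma(x)$.

**Lemma 3.1 (Reversal, after Forsythe [7]).** *If $x$ is regular, so is $y$, and $y+\sigma(y)=\alpha x$ for some $\alpha\in(0,1)$.*

*Proof.* In the basis $e_1,\dots,e_n$ of normalised residuals, $H$ is tridiagonal. Let $\pi\ne0$ be the product of its superdiagonal entries. Let $d,d'>0$ be its leading and trailing principal minors of order $n-1$.

From the gradient $e_1$, the residual $p_{n-1}(H)e_1$ is a multiple of $e_n$. Only the leading term of $p_{n-1}$ contributes to that coordinate, so the multiple is $(-1)^{n-1}\pi/d$.

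From the gradient $e_n$, the Krylov spaces are $\operatorname{span}\{e_n,\dots,e_{n-j+1}\}$, and the same computation gives the residual $(-1)^{n-1}(\pi/d')e_1$. Hence $\alpha=\pi^2/(dd')>0$. Since $f$ decreases, $\alpha<1$. ∎

The last edge from $y$ therefore lies on the ray through $x$. A boundary that cuts this edge anywhere returns the iteration to its original direction.

**Condition C.Trap.** A regular point $x$ is a *trap point* for the forcing term $\nu$ if

- (a) $\|r^j(x)\|>\nu\|Hx\|$ for $j\le n-2$, and $\|r^{n-1}(x)\|<\nu\|Hx\|$;
- (b) $\|r^j(y)\|>\nu\|Hy\|$ for $j\le n-1$;
- (c) $\|\sigma(y)\|<\gamma\|\sigma(x)\|<\|y\|$.

The inequalities are strict and homogeneous, so the trap points form an open cone. Scaling $H$ does not change it.

**Proposition 3.2 (The cycle is exact).** *Let $\theta=0$, let $x_0$ be a trap point for $\chi$, and let $\Delta_0>\|\sigma(x_0)\|$. Then the even iterations are inactive, the odd ones are active, and $x_{k+2}=qx_k$ for all $k$. The factor $q=q(x_0)\in(0,1)$ is continuous in $x_0$ and satisfies*

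$$
1-q\le(1+\gamma)\frac{\|\sigma(x_0)\|}{\|x_0\|}.\tag{3.1}
$$

*Proof.* By (a) and F2, $s_0=\sigma(x_0)$. Thus $x_1=y$ and $\Delta_1=\gamma\|\sigma(x_0)\|$.

By (b) and (c), the next solve meets the boundary strictly inside its last edge. That edge joins the trial points $\alpha x_0$ and $0$, so $x_2=qx_0$ with $0<q<\alpha$. Along the edge $\|s\|^2$ is increasing and strictly convex. The crossing is therefore transversal and depends smoothly on the data.

Now $x_2$ is a trap point and $\Delta_2=\gamma^2\|\sigma(x_0)\|>\|\sigma(x_2)\|$, so the argument repeats with the same $q$. Finally, $(1-q)\|x_0\|=\|s_0+s_1\|$ gives (3.1). ∎

With a variable forcing term, the run follows the same cycle for as long as $\nu_k$ satisfies (a) at even $k$ and (b) at odd $k$.

**The objective need not be quadratic.** A truncated step lowers a model with Hessian $H_k$ by at least $\frac12s_k^\top H_ks_k$ [16, Appendix B]. Near a nondegenerate minimiser of a $C^2$ function, the step is small and the model error is $o(\|s_k\|^2)$. Every iteration there is very successful.

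**Proposition 3.3 (Persistence).** *Let $\theta=0$. Let $F$ have a locally Lipschitz Hessian, with $\nabla F(0)=0$ and $\nabla^2F(0)=H$. Let $\bar x$ be a unit trap point of $H$ for $\chi$, and let $\delta>0$. Suppose that $x_0\neq0$ is small enough, that $x_0/\|x_0\|$ is close enough to $\bar x$, and that $\Delta_0\ge2\|x_0\|$. Then the run on $F$ converges to $0$, every odd iteration is active, and every ratio $\|x_{2i+2}\|/\|x_{2i}\|$ is within $\delta$ of $q(\bar x)$.*

*Proof.* Write an even iterate as $hw$ with $\|w\|=1$, and divide steps, gradients and radii by $h$. The subproblem has gradient $Hw+O(h)$ and Hessian $H+O(h)$. The vertices and the boundary crossing are smooth in these data, and C.Trap is strict.

Take $w$ in a small compact neighbourhood $U$ of $\bar x$, take $h$ small, and suppose that the radius admits the first step. The next two iterations then exit as in Proposition 3.2. They end at $h(q(w)w+O(h))$, uniformly on $U$.

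The new radius is $h(\gamma^2\|\sigma(w)\|+O(h))$. It admits the next step, whose length is $h(q(w)\|\sigma(w)\|+O(h))$. The initial radius admits the whole Newton step.

Each cycle thus multiplies $h$ by $q(w)+O(h)$, which is bounded away from $1$, and moves $w$ by $O(h)$. These displacements sum to $O(\|x_0\|)$, so $w$ stays in $U$. Choosing $U$ small enough gives the bound on the ratios. ∎

## 4 The threshold of the step anchor

**Theorem 4.1 (The activity threshold).** *Let $\theta=0$.*

1. *Suppose that a run on a $C^2$ function converges to a minimiser whose Hessian is positive definite with condition number $\kappa$. If $\chi\kappa<\gamma$, only finitely many iterations are active.*
2. *Let $\kappa>1$ and $\omega=4\gamma^2\kappa/(\kappa-1)^2$. If $\omega\le1$ and $\chi\kappa\ge\gamma(1+\omega)$, then $H=\operatorname{diag}(1/\kappa,1)$ has a trap point for $\chi$.*

*Proof.* For the first statement, all late iterations are very successful. They cannot all be active, because the steps would grow geometrically. At a late inactive iteration,

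$$
\|g_{k+1}\|\le\chi\|g_k\|+o(\|s_k\|),\qquad \|g_k\|\le(L+o(1))\|s_k\|,
$$

where the second inequality uses F2 and F3. The next Newton step has length at most $(\chi\kappa+o(1))\|s_k\|<\Delta_{k+1}$. Iteration $k+1$ is therefore inactive, and so are all later ones.

For the second statement, put $\ell=1/\kappa$ and $Hx=(t,1)$ with $t>0$. Define

$$
\phi(t)=\frac{(1-\ell)t}{1+\ell t^2},\qquad \psi(t)=\frac{(1-\ell)t}{\ell+t^2}.
$$

Exact line searches give

$$
\sigma(x)=-\frac{1+t^2}{1+\ell t^2}Hx,\qquad Hy=\phi(t)\,(1,-t),\qquad \sigma(y)=-\frac{1+t^2}{\ell+t^2}Hy.
$$

The residual ratio from $x$ is $\phi(t)$. The residual ratio from $y$ and the quotient $\|\sigma(y)\|/\|\sigma(x)\|$ both equal $\psi(t)$. Hence C.Trap reads

$$
\phi(t)<\chi<\psi(t)<\gamma<\|y\|/\|\sigma(x)\|.\tag{4.1}
$$

Since $\omega\le1$, the equation $\psi(t)=\gamma$ has positive roots, with product $\ell$. The smaller root $t_*$ has $t_*^2\le\ell$, so

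$$
t_*=\frac{\gamma(\ell+t_*^2)}{1-\ell}\le\frac{2\gamma}{\kappa-1},\qquad
\phi(t_*)<\gamma(\ell+t_*^2)\le\frac{\gamma(1+\omega)}{\kappa}\le\chi.
$$

At $t_*$ the last inequality of (4.1) holds as well, because $\|y\|>\|\sigma(y)\|$. Taking $t$ slightly below $t_*$ makes $\psi(t)<\gamma$ and preserves the other inequalities. ∎

**Verdict on Claim 1. Settled to a relative error $O(\gamma^2/\kappa)$.** At $\gamma=2$ and $\chi=0.1$, eventual inactivity is guaranteed for $\kappa<20$. For every $\kappa\ge32$ it can fail on an open set, and Proposition 3.3 carries the failure to nonquadratic objectives.

## 5 What the cycle costs

### 5.1 A designed problem in three variables

Put $\beta=\gamma^{1/3}$ and $\tau=(\beta-1)/2$. Let $M$ be the symmetric matrix with

$$
w^\top Mw=(w_1-w_2)^2/\tau+(w_2-w_3)^2.
$$

For $0<\nu<1$ and $\ell>0$, define $H$ and $x$ by

$$
Z=\operatorname{diag}(\nu,1/\beta,\beta),\qquad H=Z^{-1}MZ^{-1}+\ell I,\qquad Hx=Z^{-1}e_1.\tag{5.1}
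$$

**Lemma 5.1 (A slow trap).** *There are $\ell_0,C>0$, depending only on $\gamma$, such that the following hold whenever $\ell\le\ell_0$.*

1. *The least eigenvalue of $H$ is $\ell$. Moreover $L\le C/\nu^2$ and $f(x)\le C/\ell$.*
2. *The point $x$ satisfies (c). It satisfies (a) for every forcing term in $[\nu\beta^{-1/2},\nu]$, and (b) for every forcing term below $1$.*
3. *$\|Hy\|\ge\nu\beta^{-2}\|Hx\|$ and $q(x)\ge e^{-C\ell}$.*

*Proof.* Take $\ell_0\le1$. The matrix $M$ is positive semidefinite and annihilates $(1,1,1)$. Hence $z=(\nu,1/\beta,\beta)$ is an eigenvector of $H$ for its least eigenvalue $\ell$. The trace bounds $L$. Since $M+\ell Z^2\succeq\ell(M+e_3e_3^\top)\succ0$,

$$
2f(x)=e_1^\top(M+\ell Z^2)^{-1}e_1\le C/\ell.
$$

The Krylov spaces of $e_1$ and $e_3$ are coordinate subspaces. In the variables $Z^{-1}s$, the first two vertices solve systems given by leading or trailing blocks of $M+\ell Z^2$, of orders one and two. At $\ell=0$ these blocks are invertible, and the solutions give the following values.

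| gradient | $Zr^1$ | $Zr^2$ | $-Z^{-1}s^2$ |
|---|---|---|---|
| $Z^{-1}e_1$ | $e_2$ | $e_3$ | $(1+\tau,\,1,\,0)$ |
| $Z^{-1}e_3$ | $e_2$ | $e_1$ | $(0,\,\tau,\,1+\tau)$ |

For small $\ell>0$ the zero entries remain zero and the others change by factors $1+O(\ell)$. These estimates are uniform in $\nu$, because $\|Z\|=\beta$.

Up to such factors, the residual ratios from $x$ are $\nu\beta$ and $\nu/\beta$. Those from $y$ are $\beta^2$ and $\beta/\nu$. This proves (a), (b) and the bound on $\|Hy\|$.

The table also gives

$$
1/\beta-O(\ell)\le\|\sigma(x)\|\le C,\qquad \|\sigma(y)\|\le\tau/\beta+\beta(1+\tau)+O(\ell).
$$

Since $\tau/\beta+\beta(1+\tau)<\beta(1+2\tau)=\gamma/\beta$, the first half of (c) holds.

Finally, $\ell z^\top x=z^\top Hx=1$ gives $\|x\|\ge1/(\sqrt3\,\beta\ell)$. This yields the second half of (c) and, through (3.1), the bound on $q$. ∎

### 5.2 A constant forcing term

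Write $\log_\gamma^+t=\max\{0,\log_\gamma t\}$.

**Theorem 5.2 (The cost in the condition number).** *Let $\theta=0$.*

1. *There is $C=C(\gamma)$ with the following property. Whenever $\chi^2\kappa\ge C$, some $3\times3$ matrix of condition number $\kappa$ has an open cone of starting points on which, for every $\Delta_0\ge\|x_0\|$,*
$$
f(x_{2i})\ge\exp\Bigl(-\frac{Ci}{\chi^2\kappa}\Bigr)f(x_0)\qquad\text{for all }i.
$$
2. *Let $m=\lceil\log_\gamma(2/\chi)\rceil$. In any dimension, every run has an index $k_0\le1+\log_\gamma^+(\|x_0\|/\Delta_0)$ such that*
$$
f(x_{k_0+mi})\le\exp\Bigl(-\frac{i}{1+\chi^2\kappa}\Bigr)f(x_0)\qquad\text{for all }i.
$$

*Proof.* For the first statement, use (5.1) with $\nu=\chi$ and

$$
\ell=\|Z^{-1}MZ^{-1}\|/(\kappa-1)=O(1/(\chi^2\kappa)).
$$

Lemma 5.1 and Proposition 3.2 give the bound at $x$. Continuity of $q$ extends it to an open cone, with a larger $C$.

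For the second, an active iteration has $\Delta_k\le\|x_k\|\le\|x_0\|$ by F2. The initial stretch of active iterations therefore has a length $k_0$ within the stated bound.

Call iteration $k$ *good* if $f(x_{k+1})\le e^{-1/(1+\chi^2\kappa)}f(x_k)$. An inactive iteration is good, since F3 gives

$$
f(x_k)-f(x_{k+1})\ge\frac{\|g_k\|^2}{2L}\ge\frac{\|g_{k+1}\|^2}{2L\chi^2}\ge\frac{f(x_{k+1})}{\chi^2\kappa}.
$$

Suppose that an inactive iteration $k$ is followed by $j$ active ones. Then

$$
\Delta_{k+j}=\gamma^j\|s_k\|\ge\frac{\gamma^j\|g_{k+1}\|}{\chi L}\ge\frac{\gamma^j\|x_{k+j}\|}{\chi\kappa}.
$$

Moving a fraction $t\le1$ of the way to the minimiser lowers $f$ by at least $tf$. By F4, iteration $k+j$ thus removes at least a fraction $\gamma^j/(2\chi\kappa)$ of $f$. It is good when $j\ge m$. From $k_0$ on, any $m$ consecutive iterations therefore contain a good one. ∎

**Verdict on Claim 2. Settled.** At fixed $\chi$ and $\gamma$, the worst case is $\Theta(\kappa)$ iterations per digit. No initial radius, however large, avoids it.

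### 5.3 A vanishing forcing term

Consider all strictly convex quadratics, in any dimension, with $L\le1$, $f(x_0)-\min f\le1$ and $\Delta_0\ge1$. Let $N(\epsilon)$ be the largest number of iterations needed on this class to reach $\|g_k\|\le\epsilon$.

**Theorem 5.3 (The cost in the tolerance).** *Fix $\gamma$, $\chi$ and $\theta\in[0,1]$. There are $c_1,c_2>0$ such that, for all small $\epsilon$, R-step has*

$$
c_1\,\epsilon^{-2/(1+\theta)}\le N(\epsilon)\le c_2\,\epsilon^{-2/(1+\theta)}\ln(1/\epsilon).
$$

*The lower bound holds in dimension three. R-delta has $N(\epsilon)=O(\ln(1/\epsilon))$.*

*Proof.* For the lower bound, choose $G$ so that $G\nu=\beta^3\epsilon$, where $\nu=\min\{\chi,G^\theta\}$. Then $G=\Theta(\epsilon^{1/(1+\theta)})$. Use (5.1) with $\ell=C^2G^2$, where $C$ comes from Lemma 5.1.

Replace $H$ by $H/L$ and start at $x_0=LG\nu x$, with $\Delta_0=\max\{1,\|x_0\|\}$. The initial gradient has norm $G$. The initial gap is at most $LG^2\nu^2C/\ell\le1$.

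While $q^i\ge\beta^{-1/2}$, the forcing term $\nu_{2i}$ lies in $[\nu\beta^{-1/2},\nu]$, so the run follows the cycle. Its gradient norms are then at least $\beta^{-5/2}G\nu>\epsilon$. This lasts for all $i\le(\ln\beta)/(2C\ell)$, which is of order $G^{-2}$.

For the upper bounds, we first bound the step length independently of the dimension. Put $a=\epsilon\min\{\chi,\epsilon^\theta\}\le1$ and suppose that $\|g_k\|>\epsilon$. Let the solver use the edges $d^i=s^{i+1}-s^i$ for $i\le j$, the last possibly in part. Then $\|r^i\|\ge a$ for $i\le j$.

Let $\delta_i$ be the decrease along the whole of $d^i$. Comparison with a steepest-descent step from $s^i$ gives $\delta_i\ge a^2/2$, so $j\le2/a^2$. Since $Hd^i\perp\mathcal K_i$, we have $\langle r^l,d^i\rangle=-2\delta_i$ for every $l\le i$. By F1,

$$
\|d^i\|=2\delta_i\Bigl(\sum_{l\le i}\|r^l\|^{-2}\Bigr)^{1/2}\le\frac{2\delta_i\sqrt{j+1}}{a}\le\frac{4\delta_i}{a^2}.
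$$

A fraction $t$ of an edge gains at least $t\delta_i$, and the total gain is at most $1$. Hence $\|s_k\|\le4/a^2$.

Under R-delta, every iteration after the first $O(\ln(1/\epsilon))$ is therefore inactive. Each of those multiplies the gradient norm by at most $\chi$, and that norm never exceeds $\sqrt2$.

Under R-step, the radius after an inactive iteration is at least $\gamma\epsilon$ by F3. Every stretch of active iterations thus has length $O(\ln(1/\epsilon))$. An inactive iteration that does not end the run has $\epsilon<\|g_{k+1}\|\le\|g_k\|^{1+\theta}$. By F3 it lowers $f$ by at least $\frac12\epsilon^{2/(1+\theta)}$, so there are at most $2\epsilon^{-2/(1+\theta)}$ of them. ∎

**One matrix exhausts the budget at the published constants.** The settings of [16] are $\gamma=2$, $\chi=0.1$, $\theta=\frac12$, $\Delta_0=1$ and $\epsilon=10^{-5}$, with a budget of $10^4$ iterations. Start from the origin on

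$$
f(x)=\tfrac12x^\top\begin{pmatrix}2304&-288&0\\-288&45&-6\\0&-6&4.001\end{pmatrix}x-36\,e_1^\top x.
$$

The first solve has residual norms $36$, $4.5$ and $3$, against a tolerance of $3.6$. It returns $s_0=(5/64,\,1/2,\,0)$, so $\Delta_1\approx1.012$. The second solve has residual norms close to $3$, $4.5$ and $36$. Its vertex $s^2=(0,18,135)/144.045$ has length below $0.946$.

The minimiser $(250.078125,\,2000.5,\,3000)$ lies at a distance between $3614$ and $3615$. So C.Trap holds, and (3.1) gives $1-q<4.21\times10^{-4}$. Since $36q^{19000}>10^{-2}$, the forcing term at even iterations stays at $0.1$ for $19\,000$ cycles. R-step therefore needs more than $38\,000$ iterations.

R-delta has $\Delta_{12}=4096$ and is inactive from then on. Since $L<2354$ and the initial gap is below $4502$, its gradient norm is always below $10^4$. It stops within $21$ iterations.

**Verdict on Claim 3. Settled up to a logarithm.** The exponent is $4/3$ at $\theta=\frac12$. At $\theta=0$, the nonconvex $O(\epsilon^{-2})$ bound of [14] is already attained by convex quadratics in three variables.

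## 6 A random right-hand side

The cycle uses a designed matrix and a designed cone. We now take one small eigenvalue, an evenly spaced bulk and random data. Let $b_0,b_1,\dots$ be independent standard normal variables. On $\mathbb R^{n+1}$ set

$$
B=\operatorname{diag}\bigl(1+\tfrac1n,1+\tfrac2n,\dots,2\bigr),\qquad H=\operatorname{diag}\bigl(\tfrac1n,B\bigr),
$$

so that $\kappa=2n$. The run starts at $x_0=0$ on $f(x)=\tfrac12x^\top Hx+(b_0,\dots,b_n)^\top x$.

**Theorem 6.1 (The loss is almost sure).** *Fix $\gamma$, $\chi$, $\theta$ and $\Delta_0$. Almost surely there is $c>0$ such that, for all large $n$, R-step has*

$$
\|g_k\|\ge|b_0|/2\qquad\text{for every }k\le c\,n^{1/3}(\ln n)^{-2/3}.
$$

The minimiser has norm $O(n)$. R-delta is therefore inactive after $O(\ln n)$ iterations, and it reaches any fixed tolerance after $O(\ln n)$ more.

**The bulk cannot be reduced to an approximate eigenvector.** Put $D=\lceil(n\ln n)^{1/3}\rceil$ and $v=(b_1,\dots,b_n)$.

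**Lemma 6.2.** *There is an absolute constant $c_0\in(0,1)$ such that, almost surely and for all large $n$,*

$$
\|(I-tB)P(B)v\|\ge c_0D^{-2}\|P(B)v\|
$$

*for every real $t$ and every polynomial $P$ of degree below $D$.*

*Proof.* Let $\|\cdot\|_*$ be the norm of $L^2[1,2]$. The $L^2$ Markov inequality [10] states that $\|Q'\|_*\le C_0D^2\|Q\|_*$ when $\deg Q\le D$, with $C_0$ absolute.

Cut $(1,2]$ into $R=\lceil4C_0D^2\rceil$ equal intervals. Each contains $(1+o(1))n/R\ge n^{1/4}$ eigenvalues. By the Chernoff bound and the Borel–Cantelli lemma, for all large $n$ the sum of the $b_i^2$ over each interval lies in $[n/(2R),2n/R]$.

The oscillations of $Q^2$ over the intervals sum to at most $2\|Q\|_*\|Q'\|_*\le\frac12R\|Q\|_*^2$. Comparing upper and lower Riemann sums gives

$$
\tfrac n4\|Q\|_*^2\le\|Q(B)v\|^2\le3n\|Q\|_*^2.\tag{6.1}
$$

Expansion in Legendre polynomials gives $P^2\le D^2\|P\|_*^2$ on $[1,2]$. The subset where $|1-t\lambda|<1/(16D^2)$ is empty if $t\le\frac14$, and has length at most $1/(2D^2)$ otherwise. It thus carries at most half of $\|P\|_*^2$. Hence

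$$
\|(1-t\lambda)P\|_*\ge\|P\|_*/(16\sqrt2D^2),
$$

and (6.1) completes the proof. ∎

*Proof of Theorem 6.1.* Fix a sample for which $b_0\ne0$ and (6.1) holds for large $n$. Divide gradients and steps by $b_0$ and radii by $|b_0|$, keeping the forcing terms of the original run. Write $g_k=(u_k,v_k)\in\mathbb R\times\mathbb R^n$, so that $u_0=1$. Constants may depend on $b_0$ and the parameters, but not on $n$.

We shall find $\Gamma\ge1$ such that, with $c=1/(4\Gamma)$ and $N=\lfloor cD/\ln n\rfloor$,

$$
\Delta_k\le\Gamma D^2\qquad\text{for all }k\le N.\tag{6.2}
$$

Since $|u_{k+1}-u_k|\le\Delta_k/n$ and $ND^2\le2cn$, this gives $u_k\ge\frac12$ for $k\le N$, which proves the theorem.

Suppose that (6.2) first fails at $k^*\le N$. The following facts hold for $k\le k^*$.

- We have $\frac12\le u_k\le1$. The upper bound holds because the roots of each $p_j$ are at least $1/n$, so that $0\le p_j(1/n)\le1$.
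- The forcing term is at least $\underline\nu=\min\{\chi,(|b_0|/2)^\theta\}$.
- Descent gives $\|g_k\|^2\le2g_0^\top H^{-1}g_0=O(n)$.
- Each solve uses at most $2\ln n$ edges. Indeed, comparison with the polynomial $(1-n\lambda)(1-\frac23\lambda)^{j-1}$ in the $H^{-1}$ norm gives $\|r^j\|\le(2n)^{3/2}3^{1-j}\|g_k\|$.

Consequently $v_k=P(B)v$ with $\deg P\le2N\ln n<D$, and Lemma 6.2 applies up to $k^*$.

*Step 1. A large bulk forces a short step.* Choose an integer $J$ with $2(J+1)9^{-J}<\underline\nu^2$, and put $K^2=2(J+1)/\underline\nu^2$. We show that $\|v_k\|\ge K$ implies $\|s_k\|=O(\sqrt n)$.

Suppose that $r^0,\dots,r^J$ all have norm at least $\underline\nu\|g_k\|$. The vector $(I-\frac23H)^Jg_k$ is an affine combination of these orthogonal vectors, so

$$
\frac{\underline\nu^2\|g_k\|^2}{J+1}\le\|(I-\tfrac23H)^Jg_k\|^2\le(K^{-2}+9^{-J})\|g_k\|^2.
$$

This contradicts the choice of $J$ and $K$.

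Thus $s_k$ lies in the span of at most $J$ orthogonal residuals. Each has norm at least $\underline\nu K$ and first coordinate in $[0,1]$. The projection of the first coordinate vector on that span has squared norm at most $J/(\underline\nu K)^2<\frac12$. Hence $s_k^\top Hs_k\ge\frac12\|s_k\|^2$, and descent gives $\|s_k\|\le4\|g_k\|=O(\sqrt n)$.

*Step 2. The bulk is never very small.* We show that $\|v_k\|\ge D^{-E}$ for $k\le k^*$, where $E=8+2\log_\gamma32$.

A step $s_j$ that reaches the vertex $s^1$ makes $g_{j+1}\perp g_j$. Then $\|v_{j+1}\|\ge1/(4\|v_j\|)>1/n$. Let $i\le k$ be the last index with $\|v_i\|\ge1/n$, which exists because $0$ qualifies. The steps $i,\dots,k-1$ all stop short of $s^1$, so for these indices

$$
v_{j+1}=(I-t_jB)v_j,\qquad t_j=\Delta_j/\|g_j\|,\qquad\Delta_{j+1}=\gamma\Delta_j.
$$

For $i<j<k$ we have $\frac12\le\|g_j\|\le2$. These steps fall into three groups.

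- If $\Delta_j\le\frac18$, the step multiplies $\|v_j\|$ by at least $1-4\Delta_j\ge e^{-8\Delta_j}$. The product of these factors is at least $e^{-\gamma/(\gamma-1)}$.
- If $\Delta_j\ge4$, the factor is at least $1$.
- The remaining steps, together with step $i$, number at most $2+\log_\gamma32$. Each has factor at least $c_0D^{-2}$ by Lemma 6.2.

Since $n\le D^3$, the bound follows for large $n$.

*Step 3. A long step beyond the first edge makes the bulk large.* Put $\Gamma_0=8K^2/c_0$, and call $s_k$ *long* if $\|s_k\|\ge\Gamma_0D^2$. Suppose that $k<k^*$, that $s_k$ is long, and that $\|v_k\|,\|v_{k+1}\|<K$. We show that $s_k$ lies on the first edge.

Otherwise $g_{k+1}=p(H)g_k$ with $p=(1-t)p_j+tp_{j+1}$, where $j\ge1$ and $0<t\le1$. By F1, $p$ is proportional to the characteristic polynomial of $T_{j+1}+\xi e_{j+1}e_{j+1}^\top$ for some $\xi\ge0$. Its roots $\vartheta_1\le\dots\le\vartheta_{j+1}$ are therefore real. The Courant–Fischer theorem gives $\vartheta_1\ge1/n$ and $\vartheta_2\ge1$.

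The first coordinate of $s_k$ has modulus

$$
nu_k\bigl(1-p(1/n)\bigr)\le\sum_i\vartheta_i^{-1}\le\vartheta_1^{-1}+2\ln n.
$$

The other coordinates form $B^{-1}(v_{k+1}-v_k)$, of norm at most $2K$. Since the step is long, $\vartheta_1^{-1}-1\ge\frac12\Gamma_0D^2$.

Write $p=(1-\lambda/\vartheta_1)(1-\lambda/\vartheta_2)\tilde p$. Lemma 6.2 gives

$$
\|v_{k+1}\|\ge\tfrac12\Gamma_0D^2\cdot c_0D^{-2}\|\tilde p(B)v_k\|=4K^2\|\tilde p(B)v_k\|.
$$

Now $\tilde p(H)g_k$ belongs to $\mathcal K_j$ and is therefore orthogonal to $g_{k+1}$. Also $\tilde p(1/n)\ge p(1/n)$. Hence

$$
\tfrac14\le u_{k+1}^2\le u_{k+1}\,\tilde p(1/n)\,u_k\le\|v_{k+1}\|\,\|\tilde p(B)v_k\|\le\frac{\|v_{k+1}\|^2}{4K^2}<\tfrac14,
$$

which is impossible.

*Step 4. Long steps cannot continue.* Put $m=\lceil E\rceil+2$ and $\Gamma=\gamma^m\Gamma_0$. Neither depends on $c$. Since $\Delta_{k+1}=\gamma\|s_k\|\le\gamma\Delta_k$, we have $k^*>m$ for large $n$, and the $m$ steps before $k^*$ are long.

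As $\sqrt n=o(D^2)$, Step 1 gives $\|v_k\|<K$ at those $m$ indices. By Step 3, the first $m-1$ of these steps have the form $-t_kg_k$, with

$$
t_k\ge\Gamma_0D^2/(K+1)\ge D+1.
$$

Each multiplies $\|v_k\|$ by at least $D$. Step 2 then gives $\|v_{k^*-1}\|\ge D^{m-1-E}\ge D>K$. This contradiction proves (6.2). ∎

**Verdict on Claim 4. Settled.** The result covers every forcing term of Section 2.2, and it uses no periodic orbit.

## 7 What removes the loss

The argument has used a radius that can shrink after a perfect step, and a solver that can raise the gradient norm at the boundary. Removing either one suffices.

**Proposition 7.1 (Either repair is enough).**

1. *With truncated conjugate gradients, R-delta and R-RTR have at most $1+\log_\gamma^+(\|x_0\|/\Delta_0)$ active iterations. Uncapped R-grad has at most $1+\log_\gamma^+(1/(\ell\mu_0))$. A run with at most $A$ active iterations has $\|g_k\|\le\kappa^{A/2}\chi^{k-A}\|g_0\|$.*
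2. *Let R-step use a solver that always gives $\|g_{k+1}\|\le\|g_k\|$, and gives $\|g_{k+1}\|\le\chi\|g_k\|$ when inactive. Then an inactive iteration is followed by at most $\log_\gamma^+\bigl(2\chi\kappa/(1-\chi)\bigr)$ consecutive active ones.*

*Proof.* Under the first three rules, the radius or its multiplier never falls, and it gains a factor $\gamma$ at each active iteration. Such an iteration requires

$$
\Delta_k\le\|x_k\|\le\min\{\|x_0\|,\|g_k\|/\ell\},
$$

which gives the counts. Descent gives $\|g_{k+1}\|\le\sqrt\kappa\,\|g_k\|$ at active iterations, and the residual test gives the factor $\chi$ at the others.

For the second statement, an inactive step has $\|s_k\|\ge(1-\chi)\|g_k\|/L$. Every later step has length at most $2\chi\|g_k\|/\ell$. The $j$-th consecutive active step has length $\gamma^j\|s_k\|$, and the bound follows. ∎

The second statement covers exact solution of the subproblem, for which $g_{k+1}=\lambda(H+\lambda I)^{-1}g_k$ with $\lambda\ge0$. It also covers truncated conjugate residuals [5], whose residual norm is nonincreasing at the vertices and convex along each edge.

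**Verdict on Claim 5. Settled.** Either repair makes the dependence on $\kappa$ polylogarithmic.

## 8 What is settled, and what remains open

**Three gaps remain.** The bounds of Theorem 5.2 differ by a factor $\ln(1/\chi)$ as $\chi\to0$. Those of Theorem 5.3 differ by $\ln(1/\epsilon)$, a gap that [14] closes only at $\theta=0$. The exponent $\frac13$ in Theorem 6.1 is a lower bound, and we do not claim that it is sharp.

**The local theory is not contradicted.** The superlinear result of [15] assumes vanishing forcing terms. Theorem 4.1 shows what happens without that assumption. Theorem 5.3 shows how long the superlinear phase can be delayed with it.

**The CUTEst failures are not diagnosed here.** No experiment was run, and the counts in Section 5.3 are bounds in exact arithmetic. The analysis does suggest a test. If this mechanism accounts for the 32 exhausted budgets of [16], those runs should show boundary steps that raise the gradient norm, followed by interior steps that reset the radius. Conjugate residuals should then recover much of the loss.

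## 9 Conclusion

A radius rule can set the order of a method's cost even when the model is exact and every step is accepted. Under truncated conjugate gradients, the step anchor turns a logarithmic iteration count into a polynomial one, both on open sets in three variables and for random data. Its activity threshold is set by the forcing term of the solver.

On quadratics the repair takes one comparison. After a very successful step, use $\max\{\Delta_k,\gamma\|s_k\|\}$ in place of $\gamma\|s_k\|$.
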